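# ESTIMATING A REGRESSION FUNCTION UNDER AN ENTROPY BOUND: HOW HEAVY MAY THE ERRORS BE?

Claude

*Autonomous unpublished manuscript*

We study least squares with a fixed design and i.i.d. centered errors, over classes whose $\delta$-entropy in the empirical norm is at most a multiple of $\delta^{-2\zeta}$, $0<\zeta<1$. Subgaussian errors are known to give the rate $n^{-1/(2+2\zeta)}$. We show that no other error law gives this rate for all such classes. We then find necessary and sufficient integral tests on the tails when the classes are required to be uniformly bounded, convex, or both (in the last case for $\zeta\ne1/2$). The test for convex classes also governs seminorm penalties. For penalties of Rademacher type $q$, $2\zeta/(1+\zeta)<q\le2$, we find the critical number of moments.

*Key words and phrases.* Convexity, entropy, heavy tails, (penalized) least squares, Rademacher type, rates of convergence.

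## 1. Introduction

Let $x_1,x_2,\dots$ be a fixed sequence of distinct points, and let
$$y_k=g_0(x_k)+\varepsilon_k,\qquad k=1,\dots,n.$$
The errors are i.i.d. and centered, with tail function $Q(u)=\mathbb P(|\varepsilon_1|>u)$. Let $\hat g_n$ be a least squares estimator over a class $\mathscr G$ containing $g_0$, and write $\|g\|_n^2=n^{-1}\sum_{k\le n}g(x_k)^2$. Fix $0<\zeta<1$, and suppose that the entropy of $\mathscr G$ for $\|\cdot\|_n$ satisfies
$$\mathscr H_n(\delta,\mathscr G)\le A\delta^{-2\zeta}\qquad\text{for all }\delta>0,\ n\ge1.\tag{1}$$
For subgaussian errors, Theorem 4.1 of van de Geer (1990) gives
$$\|\hat g_n-g_0\|_n=\mathscr O_p(\delta_n),\qquad \delta_n=n^{-1/(2+2\zeta)}.\tag{2}$$

At the end of that paper, van de Geer weighs the generality of her method against its cost. The method does not need a quadratic penalty, but it uses subgaussian tails, although less is enough for smooth functions. She suspects that $L_2$-entropy overlooks some of their structure. We determine how much of this cost is unavoidable.

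Call the error law *adequate* for a family of classes if (2) holds for every class in the family that satisfies (1), and every $g_0$ in that class. Put
$$\gamma=\frac{1-\zeta}{1+\zeta},\qquad \kappa=\frac{1-2\zeta}{1+\zeta},\qquad L(u)=\log\frac e{Q(u)}\in[1,\infty].$$
Theorems 4.1 and 5.1 give the following classification.

| Family | The law is adequate if and only if | |
|---|---|---|
| All classes | $\mathbb E\exp(\beta\varepsilon_1^2)<\infty$ for some $\beta>0$ | (T1) |
| Uniformly bounded classes | $\int_0^\infty L(u)^{-1/(1+\zeta)}\,du<\infty$ | (T2) |
| Convex classes | $\int_0^\infty [uQ(u)]^{\gamma}\,du<\infty$ | (T3) |
| Uniformly bounded convex classes, $\zeta\neq\frac12$ | $\int_0^\infty u^{\kappa\vee0}Q(u)^{\gamma}\,du<\infty$ | (T4) |

When a test fails, we construct one class, not depending on $n$, for which $\|\hat g_n-g_0\|_n/\delta_n\to\infty$ in probability. At $\zeta=\frac12$, condition (T4) is still necessary, and it becomes sufficient when a factor $\log(e+u)$ is inserted.

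EXAMPLE. If $Q(u)=\exp(-u^b)$, then (T2) means $b>1+\zeta$. So a finite Laplace transform is not enough, even for bounded classes. If $Q(u)\asymp u^{-p}$, then (T3) and (T4) mean, respectively,
$$p>\frac2{1-\zeta}\qquad\text{and}\qquad p>\frac{\max(2-\zeta,\,1+\zeta)}{1-\zeta}.$$
For $\zeta=\frac12$ and $Q(u)\asymp u^{-4}(\log u)^{-b}$, the rate $n^{-1/3}$ holds for all convex classes satisfying (1) exactly when $b>3$. A finite fourth moment therefore does not suffice.

The closest earlier results assume uniformly bounded classes and stronger notions of entropy. Han and Wellner (2019) use uniform or bracketing entropy and a random design independent of the errors. They show that the critical number of moments is then $1+1/\zeta$. Kuchibhotla and Patra (2022) allow heteroscedastic errors, and reduce the number of moments by assuming that local envelopes shrink. These theorems do not apply under (1) alone.

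In the other direction, a uniform entropy bound for a bounded class implies (1) for every design. For bounded convex classes with $\zeta<\frac12$, and loss $\|\cdot\|_n$, our result thus replaces $1+1/\zeta$ moments by fewer than three, with no condition on local envelopes. The obstruction behind (T1) is elementary and may be folklore. To our knowledge, (T2)–(T4) are new.

The role of convexity can be described briefly. Large errors of a given magnitude form a sparse random vector. Split an ordinary vector of random signs into many such sparse vectors, fit each separately, and average the fits. The average stays in the class and keeps its correlation with the noise, but its norm is much smaller. This reduces sparse noise to subgaussian noise. The averaging is a variant of Maurey's empirical method [see Pisier (1981)].

Sections 2 and 3 contain the entropy calculations and the probability inequalities. Sufficiency of the tests is proved in Section 4, and the counterexamples are in Section 5. Section 6 treats penalties, where the counterexamples defeat every choice of smoothing parameter.

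## 2. Entropy: Notation and an example

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\zeta$. For $K\subset\mathbb R^n$, let $H(u,K)$ be the logarithm of the least number of closed balls of radius $u$ that cover $K$.

DEFINITION. The set $K$ has *size at most* $\nu$ if $H(u,K)\le\nu^{1+\zeta}u^{-2\zeta}$ for all $u>0$.

Put $\nu_n=n\delta_n^2=n^{\zeta/(1+\zeta)}$. Condition (1) says that
$$\mathscr G_n=\{(g(x_1),\dots,g(x_n)):g\in\mathscr G\}$$
has size $\mathscr O(\nu_n)$.

Suppose that $K$ has size at most $\nu$. Then $K$ is bounded, $aK$ has size at most $a^{1-\gamma}\nu$, and $K-K$ has size at most $C\nu$. For each $r>0$ there are a set $S\subset K$ and a *rounding* $t\mapsto[t]\in S$ such that
$$|t-[t]|\le r,\qquad \log\operatorname{card}S\le C\nu^{1+\zeta}r^{-2\zeta}.\tag{3}$$
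If $K$ is convex and symmetric, the rounding may be taken odd. Indeed, if $H(r/2,K)=0$ we take $S=\{0\}$, and otherwise we replace $S$ by $S\cup(-S)\cup\{0\}$.

LEMMA 2.1. *If $K'$ and $K''$ have sizes at most $\nu'$ and $\nu''$, then $K'\times K''$ has size at most $\nu=\nu'+\nu''$.*

PROOF. Cover the factors at radii $u(\nu'/\nu)^{1/2}$ and $u(\nu''/\nu)^{1/2}$. □

The next example is a Besov body. Its entropy is well known [see, e.g., Birgé and Massart (2000)], but we include the calculation. For $l\ge0$, let
$$B_l=\{t\in\mathbb R^{2^l}:\|t\|_1\le r_l\},\qquad r_l=2^l(\nu2^{-l})^{1/(1-\gamma)}.\tag{4}$$

LEMMA 2.2. *Every finite product $B_0\times\dots\times B_i$ has size at most $C\nu$.*

PROOF. Every point of the $\ell_1$-ball of radius $r$ in $\mathbb R^D$ is the mean of a random vector whose values are $0$ or vertices of the ball. Averaging $k$ independent copies shows that the ball has an $r/\sqrt k$-covering set with at most $\binom{2D+k}k$ points. For $0<\theta<1$, the logarithm of this number is at most $C_\theta k^\theta D^{1-\theta}$. Hence
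$$H(u,B_l)\le C_\theta2^l\left(\frac{r_l^2}{2^lu^2}\right)^\theta,\qquad u>0.$$

Given $u$, define $a$ by $2^a=\nu^{1+\zeta}u^{-2\zeta}$, so that $r_l^2/(2^lu^2)=2^{(a-l)/\zeta}$. Fix $\eta>0$ with $\zeta(1\pm3\eta)\in(0,1)$. Take $u_l=cu2^{-\eta|l-a|}$, with $c$ so small that $\sum u_l^2\le u^2$. Use $\theta=\zeta(1+3\eta)$ for $l\ge a$, and $\theta=\zeta(1-3\eta)$ for $l<a$. This gives
$$H(u_l,B_l)\le C2^a2^{-\eta|l-a|}.$$
The sum over $l$ is at most $C2^a$. □

## 3. Maximal inequalities for sparse noise

Throughout this section, $K\subset\mathbb R^n$ is compact, contains $0$, and has size at most $\nu$. We work with the convex function
$$\Phi(z)=\sup_{t\in K}\{2\langle z,t\rangle-|t|^2\}.$$
Its expectation is an offset complexity in the terminology of Liang, Rakhlin and Sridharan (2015).

Let $\sigma$ be a vector of independent symmetric signs. By a *sign vector of density* $\pi$ we mean a vector $\xi$ with independent coordinates, equal to $\pm1$ with probability $\pi/2$ each, and to $0$ otherwise.

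For any convex $F$, the function $\mathbb EF(\sigma_1a_1,\dots,\sigma_na_n)$ is even and convex in each $a_k$, and hence nondecreasing in $|a_k|$. We call this fact *monotonicity*. It allows us to round both magnitudes and densities upward.

Say that $Z$ is $b$-subgaussian if $\mathbb E\exp\langle Z,t\rangle\le\exp(b^2|t|^2/2)$ for all $t$. For such $Z$, finite $S$ and $\lambda>0$, Jensen's inequality gives
$$\mathbb E\max_{s\in S}\{\langle Z,s\rangle-\tfrac12\lambda b^2|s|^2\}\le\lambda^{-1}\log\operatorname{card}S.\tag{5}$$
Dudley's entropy bound [van der Vaart and Wellner (1996), Section 2.2] gives
$$\Big(\mathbb E\sup_{s,t\in K,\ |s-t|\le r}\langle Z,s-t\rangle^2\Big)^{1/2}\le Cb\,\nu^{(1+\zeta)/2}r^{1-\zeta}.\tag{6}$$
Our first lemma is the subgaussian theory in the form we need.

LEMMA 3.1. *If $Z$ is $b$-subgaussian, then $\mathbb E\Phi(Z)\le Cb^{1+\gamma}\nu$.*

PROOF. Round at radius $r$, where $r^2=b^{1+\gamma}\nu$. Then
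$$2\langle Z,t\rangle-|t|^2\le2\{\langle Z,[t]\rangle-\tfrac14|[t]|^2\}+r^2+2\langle Z,t-[t]\rangle.$$
Apply (3), (5) with $\lambda=1/(2b^2)$, and (6). □

LEMMA 3.2. *If $K\subset[-1,1]^n$ and $\xi$ has density $\pi$, then*
$$\mathbb E\sup_{t\in K}\{\langle\xi,t\rangle-2\sqrt\pi\,|t|^2\}\le C\nu[\log(e/\pi)]^{-1/(1+\zeta)}.$$

PROOF. Put $\lambda=\frac12\log(e/\pi)$ and round at radius $r$, where $r^2=\nu\lambda^{-1/(1+\zeta)}$. Then $\log\operatorname{card}S\le C\lambda r^2$. For $s\in S$,
$$\log\mathbb Ee^{\lambda\langle\xi,s\rangle}\le\pi(\cosh\lambda-1)|s|^2\le\tfrac12\pi\lambda e^\lambda|s|^2\le\lambda\sqrt\pi\,|s|^2.$$
As in (5), it follows that $\mathbb E\max_{S}\{\langle\xi,s\rangle-\sqrt\pi|s|^2\}\le Cr^2$.

Since $\mathbb E\exp(2\lambda\xi_1^2)\le1+e$, the vector $\xi$ is $C\lambda^{-1/2}$-subgaussian. By (6), $\mathbb E\sup_K\langle\xi,t-[t]\rangle\le Cr^2$. Combine these bounds using $|[t]|^2\le2|t|^2+2r^2$. □

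For the rest of the section, $K$ is also convex and symmetric. The supremum defining $\Phi(z)$ is then attained at the projection $\Pi z$ of $z$ onto $K$. The map $\Pi$ is odd, and
$$|\Pi z|^2\le\langle z,\Pi z\rangle,\qquad\langle z-z',\Pi z-\Pi z'\rangle\ge0.\tag{7}$$
We first separate the different magnitudes of the noise.

LEMMA 3.3. *Let $z$ have i.i.d. symmetric integrable coordinates with values in $\{\pm2^j:j\ge0\}$. Let $z^j$ have coordinates $z_k1\{|z_k|=2^j\}$. Then*
$$\mathbb E\Phi(z)\le\sum_j\mathbb E\Phi(z^j).$$

PROOF. Put $t=\Pi z$ and $t^j=\mathbb E(t\mid z^j)$. Then $t^j$ belongs to $K$ and is an odd function of $z^j$. Given $|z_1|,\dots,|z_n|$, the vectors $z^j$ are independent and symmetric. So the $t^j$ are orthogonal in $L_2$.

Also $\mathbb E\langle t,t^j\rangle=\mathbb E|t^j|^2$, and Bessel's inequality gives $\sum_j\mathbb E|t^j|^2\le\mathbb E|t|^2$. By dominated convergence, $\mathbb E\langle z,t\rangle=\sum_j\mathbb E\langle z^j,t^j\rangle$. Thus
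$$\mathbb E\Phi(z)\le\sum_j\mathbb E\{2\langle z^j,t^j\rangle-|t^j|^2\}\le\sum_j\mathbb E\Phi(z^j).\qquad\square$$

To treat one magnitude, let $\pi=1/M$ with $M$ an integer. Give the coordinates independent uniform *labels* $\ell_k\in\{1,\dots,M\}$, independent of $\sigma$, and put
$$\xi^m_k=\sigma_k1\{\ell_k=m\},\qquad m=1,\dots,M.\tag{8}$$
Each $\xi^m$ is a sign vector of density $\pi$, and $\sum_m\xi^m=\sigma$. Given the labels, the $\xi^m$ are independent and symmetric.

THEOREM 3.4. *Let $K$ be convex and symmetric, and let $\xi$ have density $\pi=1/M$. For every $\tau>0$,*
$$\mathbb E\Phi(\tau\xi)\le\pi^{-1}\mathbb E\Phi(\pi\tau\sigma)\le C\nu\tau(\pi\tau)^\gamma.$$

PROOF. Put $t=\Pi(\tau\xi)$, $t^m=\Pi(\tau\xi^m)$ and $\bar t=\pi\sum_mt^m\in K$. Given the labels, the pairs $(\xi^m,t^m)$ are independent and centered. Therefore
$$\mathbb E\langle\sigma,\bar t\rangle=\mathbb E\langle\xi,t\rangle,\qquad\mathbb E|\bar t|^2=\pi\mathbb E|t|^2.$$
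Hence $\mathbb E\Phi(\tau\xi)=\pi^{-1}\mathbb E\{2\langle\pi\tau\sigma,\bar t\rangle-|\bar t|^2\}$. This proves the first inequality, and Lemma 3.1 gives the second. □

If $K$ lies in the unit cube, we do better by averaging in stages.

THEOREM 3.5. *Let $K\subset[-1,1]^n$ be convex and symmetric. Let $\tau=2^h$ with $h\ge0$ an integer, and let $\xi$ have density $\pi=1/M$, where $M\ge2\tau$ is a power of two. Then*
$$\mathbb E\Phi(\tau\xi)\le C\nu\tau\pi^\gamma\sum_{i=0}^h2^{i\kappa}.$$

PROOF. Keep $t$ and $t^m$ as above, and put $W=\mathbb E\langle\xi,t\rangle$. We have $\mathbb E\Phi(\tau\xi)\le2\tau W$, and (7) gives $\mathbb E|t|^2\le\tau W$.

*Step 1: The fit on the support of $\xi$.* Fix $k$ and all coordinates of $\xi$ except $\xi_k$. By (7), $t_k=\phi(\xi_k)$ for a nondecreasing function $\phi$ with values in $[-1,1]$. Put $b=(\phi(1)-\phi(-1))/2\in[0,1]$. Then
$$\phi(\pm1)^2\le(|\phi(0)|+2b)^2\le2\phi(0)^2+8b.$$
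Moreover, $\mathbb E\xi_kt_k=\pi\mathbb Eb$ and $\mathbb Et_k^2\ge(1-\pi)\mathbb E\phi(0)^2$. Summing over $k$, we get
$$\mathbb E\sum_k\xi_k^2t_k^2\le\frac{2\pi}{1-\pi}\mathbb E|t|^2+8W\le10W.\tag{9}$$

*Step 2: Partial sums.* Bisect the set of labels repeatedly. At depth $i$, $0\le i\le h$, there are $2^i$ blocks. For such a block $I$, put
$$Y_I=\sum_{m\in I}t^m\in M2^{-i}K.$$
Let $I_i(k)$ be the block of depth $i$ containing $\ell_k$. For $i\ge1$, let $I_i'(k)$ be the other half of $I_{i-1}(k)$. Write $I_0$ for the whole set of labels, and define a vector $d$ by
$$d_k=(Y_{I_h(k)})_k=(Y_{I_0})_k-\sum_{i=1}^h(Y_{I'_i(k)})_k.\tag{10}$$
Conditioning on the labels shows that
$$\mathbb E\langle\sigma,d\rangle=MW,\qquad \mathbb E|d|^2=\sum_{m,k}\mathbb E\,1\{m\in I_h(k)\}(t^m_k)^2.$$
The terms with $\ell_k=m$ contribute at most $10MW$, by (9). Given $\xi^m$ with $\xi^m_k=0$, the label $\ell_k$ is uniform over the other $M-1$ values. So the event $m\in I_h(k)$ has conditional probability $(M/\tau-1)/(M-1)\le1/\tau$. It follows that
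$$\mathbb E|d|^2\le10MW+M\tau^{-1}\mathbb E|t|^2\le11MW.\tag{11}$$

*Step 3: Rounding.* Put
$$\rho_i^2=\nu M^{1-\gamma}2^{i\kappa},\qquad\Sigma=\sum_{i=0}^h\rho_i^2.$$
On $M2^{-i}K$, use an odd rounding at radius $\rho_i$. By (3), it has at most $\exp(C2^{-i}\rho_i^2)$ values. Define $\tilde d$ by replacing each $Y_I$ by $[Y_I]$ in the last expression of (10). Given the labels, $\tilde d$ ranges over a set of at most $\exp(C\Sigma)$ points.

We have $d-\tilde d=\Delta^0-\sum_{i=1}^h\Delta^i$, where
$$\Delta^0=Y_{I_0}-[Y_{I_0}],\qquad\Delta^i_k=(Y_{I_i'(k)}-[Y_{I_i'(k)}])_k.$$
Fix a block $I$ of depth $i\ge1$. Given $(\xi^m)_{m\in I}$, the event $I_i'(k)=I$ has probability at most $2^{-i}/(1-2^{-i})\le2^{1-i}$. Summing over $k$ and the $2^i$ blocks gives $\mathbb E|\Delta^i|^2\le2\rho_i^2$.

The blocks $I_1'(k),\dots,I_h'(k)$ are disjoint and do not contain $\ell_k$. Given the labels, $\sigma_k,\Delta_k^1,\dots,\Delta_k^h$ are therefore independent and symmetric. Consequently
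$$\mathbb E|d-\tilde d|^2\le C\Sigma,\qquad\mathbb E\langle\sigma,d-\tilde d\rangle=\mathbb E\langle\sigma,\Delta^0\rangle\le C\rho_0^2.$$
The last bound is (6) applied to $MK$, which has size at most $\rho_0^2$.

Now apply (5) conditionally on the labels, with $\lambda=1/22$. By (11),
$$MW\le\mathbb E\langle\sigma,\tilde d\rangle+C\Sigma\le\tfrac1{44}\mathbb E|\tilde d|^2+C\Sigma\le\tfrac12MW+C\Sigma.$$
So $W\le C\pi\Sigma$, which proves the theorem. □

## 4. Rates of convergence for least squares

THEOREM 4.1. *Assume* (1)*, and one of the following:*

(i) *Condition* (T1) *holds.*

(ii) *$\mathscr G$ is uniformly bounded and* (T2) *holds.*

(iii) *$\mathscr G$ is convex and* (T3) *holds.*

(iv) *$\mathscr G$ is uniformly bounded and convex, and* (T4) *holds. If $\zeta=\frac12$, assume also that*
$$\int_0^\infty Q(u)^{1/3}\log(e+u)\,du<\infty.\tag{12}$$

*Then $\mathbb E\|\hat g_n-g_0\|_n^2=\mathscr O(\delta_n^2)$, uniformly in $g_0\in\mathscr G$.*

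Part (i) is van de Geer's result.

PROOF. Let $K$ be the closure of $\mathscr G_n-\mathscr G_n$. It has size at most $\nu=\mathscr O(\nu_n)$. The tail conditions are invariant under a change of scale, so in (ii) and (iv) we may assume that $K\subset[-1,1]^n$.

The vector $\hat t$ of values of $\hat g_n-g_0$ satisfies $|\hat t|^2\le2\langle\varepsilon,\hat t\rangle$. Hence $|\hat t|^2\le\Phi(2\varepsilon)$. By symmetrization,
$$\mathbb E\Phi(2\varepsilon)\le\mathbb E\Phi(z),\qquad z_k=4\sigma_k|\varepsilon_k|.$$
We show that $\mathbb E\Phi(z)=\mathscr O(\nu)$.

(i) Apply Lemma 3.1.

(ii) Let $\xi_k(u)=\sigma_k1\{|\varepsilon_k|>u\}$, so that $\xi(u)$ has density $Q(u)$. Condition (T2) implies that $\sqrt Q$ is integrable. Choose $u_0$ with $\int_{u_0}^\infty\sqrt Q\le1/32$, and put $z_k'=4\sigma_k(|\varepsilon_k|\wedge u_0)$. Since $z=z'+4\int_{u_0}^\infty\xi(u)\,du$,
$$\Phi(z)\le\tfrac12\Phi(2z')+8\int_{u_0}^\infty\sup_{t\in K}\{\langle\xi(u),t\rangle-2\sqrt{Q(u)}\,|t|^2\}\,du.$$
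Apply Lemmas 3.1 and 3.2.

(iii) By monotonicity, we may round each $|z_k|$ up to a number $2^j$, $j\ge0$. Let $\pi_j$ be the probability of the value $2^j$, rounded up to a power of two; values of probability zero are omitted. Then $\pi_j\le2Q(2^{j-3})$ for $j\ge1$. Lemma 3.3 and Theorem 3.4 give
$$\mathbb E\Phi(z)\le C\nu\sum_j2^j(2^j\pi_j)^\gamma,$$
and the series converges by (T3).

(iv) Since the errors are integrable, $2^j\pi_j\le\frac12$ for all but finitely many $j$. Use Theorem 3.4 for the exceptions. By Theorem 3.5, the other terms contribute at most
$$C\nu\sum_j2^j\pi_j^\gamma\sum_{i=0}^j2^{i\kappa}.$$
This series converges by (T4) if $\kappa\ne0$, and by (12) if $\kappa=0$. □

REMARK. By monotonicity, the theorem extends to independent centered errors whose tail functions are all bounded by $Q$. The design points need not be distinct.

## 5. Counterexamples

THEOREM 5.1. *Suppose that one of* (T1)–(T4) *fails. Then the corresponding family contains a class $\mathscr G$ that satisfies* (1)*, contains $g_0=0$, and has all $\mathscr G_n$ compact, such that every least squares estimator satisfies*
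$$\|\hat g_n-g_0\|_n/\delta_n\to\infty\quad\text{in probability}.\tag{13}$$
*For $\zeta=\frac12$, a uniformly bounded convex class with these properties also exists whenever*
$$\limsup_{u\to\infty}\,u(\log u)Q(u)^{1/3}=\infty.\tag{14}$$

All the classes are assembled in the same way. For $N=1,2,4,\dots$, take a compact set $K_N\subset\mathbb R^N$ that contains $0$ and has size $\mathscr O(\nu_N)$. Let $\mathscr G$ consist of the functions that vanish off the design and satisfy
$$(g(x_N),\dots,g(x_{2N-1}))\in K_N\qquad\text{for all }N.\tag{15}$$
By Lemma 2.1, $\mathscr G$ satisfies (1).

Least squares treats these groups of observations separately, and the last complete group has $N>n/4$. So (13) follows if the points $\hat t$ of $K_N$ nearest to a vector of $N$ errors satisfy $|\hat t|^2/\nu_N\to\infty$ in probability.

The next lemma turns a large correlation with the noise into a large estimation error. Related constructions, in which least squares is drawn to a rich but distant part of the class, appear in Birgé and Massart (1993) and Chatterjee (2014).

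LEMMA 5.2. *Suppose that there are positive constants $c_1,C_1$, and arbitrarily large numbers $\Lambda$, with the following property. With $\Lambda$ fixed and $\nu\to\infty$, there are compact sets $T$, in spaces of dimension $\mathscr O(\nu)$ and of size at most $C_1\nu$, such that*
$$\sup_{t\in T}|t|^2\le C_1\Lambda\nu,\qquad\mathbb P\Big(\sup_{t\in T}\langle\varepsilon,t\rangle\ge c_1\Lambda\nu\Big)\to1.$$
*Then some class of the form* (15) *satisfies* (1) *and* (13)*. It is convex if the sets $T$ are convex, and bounded by one if they lie in unit cubes.*

PROOF. Assume that $c_1\le C_1$. Multiply $T$ by $c_1/C_1$, and rename $c_1^2\Lambda/C_1$ as $\Lambda$. Both displayed bounds then hold with constant one.

Take $\nu=\nu_N$, and let $\mathbf 1$ be the indicator vector of $\lfloor\Lambda\nu/4\rfloor$ further coordinates. Since $\nu_N=o(N)$, the set
$$K_N=\{\theta(t+\mathbf 1):t\in T,\ 0\le\theta\le1\}$$
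fits in $\mathbb R^N$ for large $N$. It inherits convexity and the bound on the coordinates. Discretizing $\theta$ gives
$$H(2u,K_N)\le H(u,T)+\log\lceil2\sqrt{\Lambda\nu}/u\rceil.$$
Since $\log\lceil x\rceil\le Cx^{2\zeta}$, the size of $K_N$ is at most $C(C_1+1)\nu$ for large $N$.

With probability tending to one,
$$G:=\sup_{t\in T}\langle\varepsilon,t\rangle\ge\Lambda\nu,\qquad2|\langle\varepsilon,\mathbf 1\rangle|\le\Lambda\nu/4.$$
On this event, the criterion $2\langle\varepsilon,s\rangle-|s|^2$ is at least $2G-\frac32\Lambda\nu\ge G/2$ at some $s=t+\mathbf 1$. At $s=\theta(t+\mathbf 1)$ it is at most $9\theta G/4$. Every maximizer therefore has $\theta\ge2/9$, so that $|\hat t|^2\ge\Lambda\nu/100$ for large $N$.

Finally, let $\Lambda$ tend to infinity sufficiently slowly with $N$, and take $K_N=\{0\}$ for the first few $N$. □

PROOF OF THEOREM 5.1. In every case $Q(u)>0$ for all $u$.

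For an integer $s\ge1$ and $\tau>0$, put $D=\lceil2s/Q(\tau)\rceil$. Let $T(s,\tau)$ be the set of vectors in $\{0,\pm1\}^D$ with at most $s$ nonzero coordinates. Then
$$\log\operatorname{card}T(s,\tau)\le s\log(2eD/s)\le CsL(\tau).$$
For fixed $\tau$ and $s\to\infty$, the law of large numbers gives $\sup_{T(s,\tau)}\langle\varepsilon,t\rangle\ge s\tau$ with probability tending to one.

(i) *Failure of* (T1). In this case
$$\Lambda=(\tau^2/L(\tau))^{1/(1+\zeta)}$$
is unbounded in $\tau$. Take $s=\lceil\Lambda\nu/\tau^2\rceil$ and $T=\tau T(s,\tau)$. Its entropy vanishes for $u^2\ge s\tau^2$, so for large $\nu$,
$$H(u,T)\le CsL(\tau)(s\tau^2/u^2)^\zeta\le C\nu^{1+\zeta}u^{-2\zeta}.$$
Lemma 5.2 applies.

(ii) *Failure of* (T2). Let $2\tau_j$ be the length of the interval $\{u\ge0:L(u)<2^{j(1+\zeta)}\}$. It is finite, and it is positive from some $j_0\ge1$ on. For these $j$ we have $L(\tau_j)\le2^{j(1+\zeta)}$. Divergence of the integral in (T2) implies $\sum_j2^{-j}\tau_j=\infty$. Take
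$$s_j=\lceil\nu2^{-j}\rceil,\qquad T=\prod_{j=j_0}^{j_1}T(s_j,\tau_j),\qquad\Lambda=\sum_{j=j_0}^{j_1}2^{-j}\tau_j.$$

For large $\nu$, all points of $T$ have $|t|^2\le2\nu$. Setting the factors with $j>i$ to zero moves a point by at most $(2\nu2^{-i})^{1/2}$, and leaves at most $\exp(C\nu2^{i\zeta})$ possibilities. So $T$ has size at most $C\nu$, whatever $j_1$ is. Lemma 5.2 applies.

(iii) *Failure of* (T3). Here one class serves for all error laws. For $N=2^i$, take $\nu=\nu_N$ in (4) and put
$$K_N=B_0\times\dots\times B_{i-1}\times\{0\}.$$
Its size is controlled by Lemma 2.2. For use in Section 6, we consider the projections $\hat t^R$ of $\varepsilon$ onto $RK_N$, for all $R\ge\frac12$ at once.

Let $F_l(u)=\sum_k(|\varepsilon_k|-u)_+$, where the sum runs over the coordinates of $B_l$. Projection onto $RB_l$ is soft thresholding at the least $\lambda\ge0$ with $F_l(\lambda)\le Rr_l$. The squared norm of this projection is $2\int_\lambda^\infty F_l(u)\,du$. Counting only the factors with $l\ge1$, we obtain
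$$|\hat t^R|^2\ge2\int_0^\infty\sum_{l=1}^{i-1}F_l(u)1\{F_l(u)\le r_l/2\}\,du.\tag{16}$$

Put $\mu(u)=\mathbb E(|\varepsilon_1|-u)_+$. Since $\mu(u)\ge uQ(2u)$, we have $\int_0^\infty\mu^\gamma=\infty$. For fixed $u$, choose the integer $l$ with
$$2^l\le\nu(4\mu(u))^{\gamma-1}<2^{l+1}.$$
Then $r_l\ge4\cdot2^l\mu(u)$. Let $E_N(u)$ be the event that $1\le l<i$ and
$$2^{l-1}\mu(u)\le F_l(u)\le2^{l+1}\mu(u).$$
Its probability tends to one as $N\to\infty$. On this event, $\nu\mu(u)^\gamma/16\le F_l(u)\le r_l/2$. So for every $u_1>0$, the right side of (16), divided by $\nu$, is at least
$$\frac18\int_0^{u_1}\mu(u)^\gamma1_{E_N(u)}\,du.$$
This converges in $L_1$ to $\frac18\int_0^{u_1}\mu^\gamma$, which can be made arbitrarily large.

(iv) *Failure of* (T4), *or condition* (14). Put $\tau_j=2^{j+2}\mathbb E|\varepsilon_1|$ and $\pi_j=Q(\tau_j)$. Consider a pair of integers $(j,m)$ with $1\le m\le2^j$. The $m$ events
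$$|\varepsilon_k|>\tau_j,\qquad\sum_{k'\le m,\ k'\ne k}|\varepsilon_{k'}|\le\tau_j/2,\qquad k=1,\dots,m,$$
are disjoint. By Markov's inequality, each has probability at least $\pi_j/2$. Hence
$$\mathbb P(|\varepsilon_1+\dots+\varepsilon_m|>\tau_j/2)\ge m\pi_j/2.\tag{17}$$

Define
$$a(j,m)=\lfloor(\gamma-1)\log_2(m^{3/2}\pi_j)\rfloor,\qquad l=a(j,m)+\lfloor\log_2\nu\rfloor,\qquad s=2^lm\pi_j/4.$$
Since $\kappa=(3\gamma-1)/2$, we have $s\asymp\nu m^\kappa\pi_j^\gamma$.

Take $2^l$ cells of $m$ coordinates each. Let $T_{j,m}$ consist of the vectors that are constant on cells, with cell values $v\in[-1,1]^{2^l}$ satisfying $\|v\|_1\le s$. This convex set has three properties:

- The map $t\mapsto\sqrt m\,v$ is an isometry into $B_l$, because $\sqrt m\,s\le2^lm^{3/2}\pi_j\le r_l$.
- Its points satisfy $|t|^2\le ms\le2^js$.
- By (17), $\sup_{T_{j,m}}\langle\varepsilon,t\rangle\ge s\tau_j/2$ with probability tending to one as $\nu\to\infty$.

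Now take finitely many pairs with distinct values of $a(j,m)$. By Lemma 2.2, the product of their sets has size at most $C\nu$. It meets the requirements of Lemma 5.2 with
$$\Lambda=\sum_{(j,m)}2^jm^\kappa\pi_j^\gamma=\sum_{(j,m)}2^jm^{-1/2}(m^{3/2}\pi_j)^\gamma.\tag{18}$$
It remains to make $\Lambda$ large.

Suppose that (T4) fails. Put $m_j=2^j$ if $\kappa>0$, and $m_j=1$ otherwise. Then $\sum_j2^jm_j^\kappa\pi_j^\gamma=\infty$. Group the indices $j\le j_1$ according to the value of $a(j,m_j)$. Within a group, the numbers $(m_j^{3/2}\pi_j)^\gamma$ agree up to a factor $C$, while $2^jm_j^{-1/2}$ grows geometrically. Keeping only the largest index in each group therefore retains a fixed fraction of the partial sum. Let $j_1\to\infty$.

Finally, suppose that $\zeta=\frac12$ and (14) holds. Here $a(j,2^i)=a(j,1)-i$, so we may use all the pairs $(j,2^i)$, $0\le i\le j$. Then (18) equals $(j+1)2^j\pi_j^{1/3}$, which is unbounded in $j$. □

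## 6. Penalized least squares

By a *penalty* we mean a nonnegative function $J$ on a linear space of functions, such that $J(ag)=|a|J(g)$ and $\{J\le1\}$ satisfies (1). We assume that $g_0$ lies in this space. The estimator $\hat g_{n,\lambda}$ minimizes
$$\frac1n\sum_{k=1}^n(y_k-g(x_k))^2+\lambda_n^2J^2(g).$$

The penalty has (Rademacher) *type* $q$, $0<q\le2$, if there is a constant $C_J$ such that, for all finite families $(f_m)$,
$$\Big[\mathbb EJ^2\Big(\sum_m\sigma_mf_m\Big)\Big]^{1/2}\le C_J\Big[\sum_mJ^q(f_m)\Big]^{1/q}.\tag{19}$$
Every seminorm has type one. If $J(g)$ is the $L_q$- or $\ell_q$-(quasi)norm of a linear image of $g$, then (19) holds with $C_J=1$, by Minkowski's inequality in $L_{2/q}$. In particular, $J$ has type two when $J^2$ is a quadratic form.

For $1-\gamma<q\le2$, put
$$p(q)=\frac2{1+\zeta-2\zeta/q}.$$
The next two theorems show that $p(q)$ is the critical number of moments. It equals $2$ at $q=2$ and $2/(1-\zeta)$ at $q=1$, and it tends to infinity as $q\downarrow1-\gamma$.

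THEOREM 6.1. *Assume one of the following:*

(i) *The penalty is a seminorm and* (T3) *holds.*

(ii) *The penalty has type $q$, $1-\gamma<q\le2$, and $\int_0^\infty Q(u)^{1/p(q)}du<\infty$.*

*Then $\|\hat g_{n,\lambda}-g_0\|_n=\mathscr O_p(\lambda_n)$ whenever $\lambda_n\ge\delta_n$.*

The argument for (ii) is a localized version of the Maurey–Pisier comparison of random series in spaces of finite cotype [see Ledoux and Talagrand (1991), Section 9.2].

PROOF. In Euclidean norms and inner products, we identify a function with its values at $x_1,\dots,x_n$. Put
$$U(z)=\sup\{\langle z,f\rangle:J(f)\le1,\ |f|^2\le\nu_n\}.$$
We first show that $\mathbb EU(\varepsilon)=\mathscr O(\nu_n)$. In case (i), this follows from $4U(\varepsilon)\le\Phi(2\varepsilon)+\nu_n$ and the proof of Theorem 4.1(iii), applied to $\mathscr G=\{J\le1\}$.

In case (ii), let constants depend also on $A$, $q$ and $C_J$. Let $\xi$ have density $\pi=1/M$. Choose $f_\xi$, odd in $\xi$, with
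$$J(f_\xi)\le1,\qquad|f_\xi|^2\le\nu_n,\qquad\langle\xi,f_\xi\rangle\ge U(\xi)/2.$$
Using (8), put $Y=\sum_mf_{\xi^m}$. Given the labels, the summands are independent and symmetric. Therefore
$$\mathbb E\langle\sigma,Y\rangle\ge\tfrac12M\,\mathbb EU(\xi),\qquad\mathbb E|Y|^2\le M\nu_n,\qquad\mathbb EJ^2(Y)\le CM^{2/q}.$$

Let $r=\nu_n^{1/2}M^{1/2-1/q}$. By homogeneity,
$$\langle\sigma,Y\rangle\le\max\{J(Y),|Y|/r\}\,\sup\{\langle\sigma,f\rangle:J(f)\le1,\ |f|\le r\}.$$
The Cauchy–Schwarz inequality and (6) give
$$\mathbb EU(\xi)\le CM^{1/q-1}\nu_n^{(1+\zeta)/2}r^{1-\zeta}=C\nu_n\pi^{1/p(q)}.$$
Monotonicity extends this bound to every density. With $\xi(u)$ as in Section 4, symmetrization and sublinearity of $U$ yield
$$\mathbb EU(\varepsilon)\le2\int_0^\infty\mathbb EU(\xi(u))\,du=\mathscr O(\nu_n).$$

In both cases, put $f=\hat g_{n,\lambda}-g_0$ and $s^2=\|f\|_n^2/\lambda_n^2+J^2(f)$. Then
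$$n^{-1}\langle\varepsilon,f\rangle\le n^{-1}U(\varepsilon)\max\{\|f\|_n/\delta_n,J(f)\}\le\mathscr O_p(\lambda_n^2)\,s.$$
Comparing the criterion at $\hat g_{n,\lambda}$ and at $g_0$ gives
$$\|f\|_n^2+\lambda_n^2J^2(\hat g_{n,\lambda})\le2n^{-1}\langle\varepsilon,f\rangle+\lambda_n^2J^2(g_0).$$
By (19) with two terms, $J^2(f)\le C\{J^2(\hat g_{n,\lambda})+J^2(g_0)\}$. So $s^2\le\mathscr O_p(1)s+CJ^2(g_0)$, and $s=\mathscr O_p(1)$. □

REMARK. Derivative penalties vanish on polynomials, so their unit balls can satisfy (1) only modulo a fixed finite-dimensional space. The theorem extends to this case. Project the vectors of function values onto the orthogonal complement of that space throughout. The remaining component of $\varepsilon$ has Euclidean norm $\mathscr O_p(1)$, because either tail condition implies a finite variance.

Let $\hat g_n^R$ be a least squares estimator over $\{J\le R\}$. A penalized estimator is of this form, with $R=J(\hat g_{n,\lambda})$. The next theorem therefore covers every smoothing parameter, even one chosen with knowledge of both the data and $g_0$.

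THEOREM 6.2. (i) *If* (T3) *fails, there are a seminorm penalty $J$ and a function $g_0$ in its domain such that*
$$\inf_{R\ge0}\|\hat g_n^R-g_0\|_n/\delta_n\to\infty\quad\text{in probability}.$$

(ii) *If $1-\gamma<q\le2$ and $u^{p(q)}Q(u)$ is unbounded, the same holds along a subsequence of sample sizes, for a penalty of type $q$.*

PROOF. (i) Let $J$ be the norm whose unit ball is the class in part (iii) of the proof of Theorem 5.1. In the group starting at $x_N$, $N\ge2$, the factor $B_0$ is $[-\sqrt N,\sqrt N]$. Put $g_0(x_N)=\sqrt N$ for $N=2,4,\dots$, and $g_0=0$ elsewhere. Then $J(g_0)=1$.

Consider the last complete group. If $R<\frac12$, the squared error at $x_N$ is at least $N/4$, and $N/\nu_N\to\infty$. If $R\ge\frac12$, the lower bound in (16) applies, because it involves only coordinates where $g_0$ vanishes.

(ii) Let constants depend on $\zeta$ and $q$. Put $\beta=1-(1-\gamma)/q>0$, so that $\beta p(q)=1+\gamma$.

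We use the following bound [Schütt (1984); for $q<1$, see Edmunds and Triebel (1996), Section 3.2]. The unit ball of $\ell_q^D$ can be covered by $2^{k-1}$ Euclidean balls of radius
$$C[k^{-1}\log(1+D/k)]^{1/q-1/2}\quad(k\le D),\qquad C2^{-k/(2D)}D^{1/2-1/q}\quad(k\ge D).$$
Since $1/q-1/2<1/(2\zeta)$, both radii are at most $CD^{1/(1-\gamma)-1/q}k^{-1/(2\zeta)}$. So the $\ell_q^D$-ball of radius $\rho$ has size at most $C\rho^{1-\gamma}D^\beta$.

For $j=1,2,\dots$, we choose a number $\tau$, and then a power of two $N=N_j$ larger than its predecessors. Put
$$\nu=\nu_N,\qquad s=\lceil j^3\nu/\tau^2\rceil,\qquad D=\lceil4s/Q(\tau)\rceil,\qquad\rho=2^{j+1}\tau s^{1/q}.$$
For large $N$, the $\ell_q^D$-ball of radius $\rho$ has size at most
$$C2^jj^3[\tau^{p(q)}Q(\tau)]^{-\beta}\nu.$$
Choose $\tau$ so that this is at most $\nu$. Define weights $w_N=j2^j\sqrt\nu$, and $w_k=\rho$ for $N<k\le N+D$.

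Let $\Omega_j$ be the event that $|\varepsilon_N|\le\sqrt\nu$ and that at least $2s$ of the errors with $N<k\le N+D$ exceed $\tau$ in absolute value. Take $N$ so large that $D<N$, $w_N\le\sqrt N$ and $\mathbb P(\Omega_j)\ge1-1/j$.

Define
$$J^q(g)=\sum_k|g(x_k)/w_k|^q,$$
on the functions that vanish at all points without a weight and have a finite sum. This $J$ has type $q$. Each interval $[-w_N,w_N]$ has size at most $C\nu_N$, so $\{J\le1\}$ satisfies (1) by Lemma 2.1. Put $g_0(x_{N_j})=j\nu_{N_j}^{1/2}$, and $g_0=0$ elsewhere. Then $J^q(g_0)=\sum_j2^{-jq}<\infty$.

Let $n=2N_j-1$. Suppose that $\Omega_j$ occurs, and that $g=\hat g_n^R$ satisfies
$$n\|g-g_0\|_n^2\le j^2\nu/4$$
for some $R$. Then $g(x_N)\ge j\sqrt\nu/2$, so $x_N$ contributes at least $2^{-(j+1)q}$ to $J^q(g)$. Also, at most $j^2\nu/\tau^2\le s$ indices in $(N,N+D]$ have $|g(x_k)|>\tau/2$. We can therefore find $s$ indices there with $|\varepsilon_k|>\tau$ and $|g(x_k)|\le\tau/2$.

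At these indices, change $g(x_k)$ to $\tau\operatorname{sign}\varepsilon_k$. Change $g(x_N)$ to zero. Since $s(\tau/\rho)^q=2^{-(j+1)q}$, the penalty does not increase. The residual sum of squares decreases by at least
$$s\tau^2/4-y_N^2\ge\{j^3/4-(j+1)^2\}\nu,$$
which is positive for large $j$. This contradicts the definition of $g$. So for large $j$, on $\Omega_j$, we have $n\|\hat g_n^R-g_0\|_n^2>j^2\nu/4$ for every $R$. □

## 7. Concluding remarks

Van de Geer's suspicion is confirmed in one respect: an $L_2$-entropy bound of the form (1), with nothing added, requires subgaussian errors. But the missing structure need not come from an $L_\infty$-entropy condition. Convexity alone reduces the requirement to finitely many moments, whereas a uniform bound alone does not even admit exponential tails.

Two boundary questions remain. The first concerns bounded convex classes at $\zeta=\frac12$, where the critical exponent is three but we have not found the exact test. Condition (T4) is not sufficient there. To see this, let $u_i=\exp(i^3)$, and take a symmetric law with $\mathbb P(|\varepsilon_1|=u_i)=(i^2u_i)^{-3}$ and the remaining mass at zero. It satisfies both (T4) and (14). The second concerns penalties of type $q$ in general. For these we have determined the exponent $p(q)$, but an exact test only for the family of all seminorms.

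Finally, the counterexamples show what can be deduced from (1) and the stated structure. A particular class may need fewer moments. They are also statements about least squares and its penalized versions, and are not minimax lower bounds.
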